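# Granger Causality Between Nonlinear Components Is Sharply Limited by Irreversibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Granger component methods search over functions of a time series for a pair with large directed predictive gain. We determine how much gain such a search can find when the data are noisy nonlinear observations of a latent Markov process. Under detailed balance, no pair has gain above $\log 2$. In continuous time, with full histories, the ceiling is $\log(4/3)$. Both constants are optimal. Larger gains require irreversible dynamics. For discrete-time chains with cycle affinity at most $\mathcal F$, the supremum of the gain is exactly $\log(1+e^{\mathcal F/2})$. For continuous-time chains it is $\log(1+\mathcal F)+O(1)$, so the required thermodynamic force is exponential in the gain. For linear components of Gaussian autoregressions we find the exact minimum entropy production. We also solve the population problem of kernel Granger component analysis for reversible dynamics, and prove a finite-sample ceiling that needs no mixing assumption.

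## 1 Introduction

Granger causality measures how much the history of one signal improves the forecast of another. Granger Component Analysis (GCA) [Dmochowski, 2023] and its kernel extension KGCA [Francis, 2026] use this measure to discover latent drivers. They optimize over pairs of functions of the observations, adding a reversed-time gain to the forward gain.

Such a search is hard to interpret. Mixing and sensor noise can create Granger causality between signals whose sources never interact, and a flexible optimizer will exploit this. Francis [2026] assesses the effect with independent-source controls and notes that they do not establish calibration. The recovery theorem in that paper assumes that the true pair scores highest. A basic question remains: what must be true of the underlying system if some pair of components has a large gain?

We show that the system must be irreversible, and we determine by how much. Table 1 gives the largest factor by which any driver can reduce the prediction error of any target. The first two rows allow arbitrary latent dimension, instantaneous observation maps, components and predictors.

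**Table 1: Supremum of the error ratio $e^{\Delta}$, with full histories.** Here $\mathcal F$ bounds the cycle affinity of a finite chain, and $\sigma$ bounds the entropy production per step.

| Latent dynamics | Detailed balance | Driven |
|---|---|---|
| Discrete time | $2$ | $1+e^{\mathcal F/2}$ |
| Continuous time | $4/3$ | between $(1-o(1))\mathcal F/4\pi^2$ and $2+\mathcal F/2\pi$ |
| Gaussian VAR(1), linear components | $2$ | $2+\sigma+\sqrt{\sigma^2+2\sigma}$ |

**Contributions.** (i) We bound every Granger gain by one measure of latent irreversibility, and prove a converse for every chain. (ii) We establish the laws in Table 1, with extremal examples. (iii) We find the optimal value and all maximizers of the unregularized population KGCA objective for reversible chains with an absolute spectral gap. (iv) We give a finite-sample bound that holds uniformly over learned components, however slowly the process mixes.

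## 2 Related work and background

The log error ratio used here goes back to Granger [1969] and Geweke [1982]. For Gaussian processes it is twice the transfer entropy [Barnett et al., 2009]. Its sensitivity to noise, transformations and subsampling is well known [Anderson et al., 2019]. Time-reversal contrasts cancel on mixtures of independent signals [Haufe et al., 2013] and have the correct sign for unidirectional autoregressions with uncorrelated innovations [Winkler et al., 2016]. These results do not bound the gain. Cattafesta et al. [2026] bound it in a given linear model by a signal-to-noise ratio of the coupling, which depends on the chosen coordinates.

In stochastic thermodynamics, transfer entropy limits how far a subsystem can appear to violate the second law [Ito and Sagawa, 2013]. A backward transfer entropy bounds irreversibility from below in models without feedback [Auconi et al., 2019]. However, the rate of mutual information is not bounded by dissipation [Barato et al., 2013].

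The closest precedent is Ohga et al. [2023], who bound the short-time asymmetry of cross-correlations by cycle affinity. We use their inequality in continuous time, and their method of working cycle by cycle in discrete time. Xu et al. [2025] prove a related bound in terms of the largest force on an edge. Correlation asymmetry vanishes under detailed balance, whereas Granger causality does not. We know of no earlier ceiling on Granger causality that depends only on irreversibility and covers all components.

Several proof ideas are classical. The factor $2$ comes from two conditionally independent copies, as in nearest-neighbor regression [Cover, 1968]. Our reversible extremal problems are instances of minimax prediction [Franke, 1985], and the filter for $4/3$ is exponential smoothing [Muth, 1960]. Inequality (11) is an instance of Arlinskii's [1987] description of sectorial semigroups, and we prove it directly. The finite-sample proof combines the conditioning argument of Marton [1986] with forward and backward filtrations, in the spirit of Lyons and Zheng [1988].

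## 3 Limits on Granger Components

Proofs are in Appendix A. Logarithms are natural.

### 3.1 Latent Model and Components

Let $(S_t)$ be a stationary Markov chain with marginal law $\pi$ and transition operator $Pg(s)=\mathbb E[g(S_1)\mid S_0=s]$ on $L^2(\pi)$. It is *reversible*, or satisfies detailed balance, if $P=P^*$.

The observations $x_t$ are conditionally independent given $S$, and each is drawn from a fixed distribution depending on $S_t$. This covers any nonlinear mixing map with serially independent noise. Components are square-integrable signals $y_t=f(x_t)$ and $z_t=g(x_t)$.

Fix a lag order $L\in\{1,2,\dots,\infty\}$. Let $\Psi_r$ be the least mean squared error for predicting $z_1$ from its last $L$ values, and let $\Psi_f$ be the least error when the last $L$ values of $y$ are added. For $\Psi_r>0$, the gain and the KGCA objective are
$$\Delta(y\to z)=\log\frac{\Psi_r}{\Psi_f},\qquad Q=\Delta(y\to z)+\Delta(\tilde z\to\tilde y),$$
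where tildes denote reversed time. Unless stated otherwise, results hold both for linear predictors and for arbitrary measurable predictors.

No driver is more informative than the latent state, so
$$\Psi_f\ \ge\ \Psi_*:=\mathbb E\operatorname{Var}(z_1\mid S_0).\tag{1}$$
Each upper bound below exhibits a fixed linear filter of the past of $z$ whose error is at most $C\Psi_*$. It therefore also bounds conditional Granger causality, for any conditioning variables observed in the past. Applied to all linear combinations of a $d$-dimensional target, it bounds Geweke's log-determinant measure by $d\log C$.

### 3.2 Measures of Irreversibility

**Reversal ratio.** Let $K\in[1,\infty]$ be the least constant such that
$$\mathbb E\big(g(S_0)-f(S_1)\big)^2\le K\,\mathbb E\big(g(S_1)-f(S_0)\big)^2\quad\text{for all }f,g\in L^2(\pi).\tag{2}$$
It equals $1$ exactly when $S$ is reversible, and it is unchanged by time reversal.

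**Cycle affinity.** Consider a finite chain with $\pi>0$ and transition probabilities, or jump rates, $k(s,s')$. The affinity of a simple cycle $s_1\to\dots\to s_n\to s_{n+1}=s_1$ of allowed transitions is
$$\log\prod_{i=1}^n\frac{k(s_i,s_{i+1})}{k(s_{i+1},s_i)}.$$
This is the thermodynamic force around the cycle [Schnakenberg, 1976]. A chain has *affinity at most $\mathcal F$* if every simple cycle does.

**Sector constant.** We say that $S$ is *continuous-time* if it is sampled from a process with a strongly continuous semigroup $e^{-tA}$ on $L^2(\pi)$. Its sector constant $\kappa$ is the least constant with
$$|\langle Au,v\rangle-\langle u,Av\rangle|\le2\kappa\sqrt{\langle Au,u\rangle\langle Av,v\rangle}\tag{3}$$
on the domain of $A$. Ohga et al. [2023, Eqs. (3) and (6)] prove that $\kappa\le\mathcal F/2\pi$ for finite jump processes. Neither quantity depends on the unit of time, so we take the sampling interval to be $1$.

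### 3.3 Sharp Bounds on Directed Gain

**Theorem 1 (Reversal ratio).**

(a) *For $L\ge2$, every pair of components satisfies $\Delta\le\log(1+K)$.*

(b) *Given any stationary chain, adjoin two independent symmetric two-state Markov chains. This does not increase $K$. For linear predictors and $L=2$, the supremum of $\Delta$ over the two added chains and over functions of the enlarged state is at least $\log K$.*

Thus, in the presence of reversible nuisance sources, the optimized two-lag gain determines $\log K$ to within $\log2$.

**Theorem 2 (Exact law in discrete time).** *Let $0\le\mathcal F<\infty$. Every finite chain with affinity at most $\mathcal F$ has $K\le e^{\mathcal F/2}$. For each $L\ge2$, the suprema over these chains and over all components are*
$$\sup\Delta=\log\big(1+e^{\mathcal F/2}\big),\qquad\sup Q=2\log\big(1+e^{\mathcal F/2}\big).$$
*Both are approached by irreducible four-state chains.*

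In continuous time the same force allows far less gain.

**Theorem 3 (Continuous time).** *Let $S$ be continuous-time and let $L\ge1$.*

(a) *If the process is reversible, then $e^{\Delta}\le\frac43(1+2\cdot4^{-L})$. For $L=\infty$, the constant $\frac43$ is optimal.*

(b) *In general, $e^\Delta\le1+\sqrt{1+\kappa^2}$. In particular, a finite jump process can have a gain $\Delta>\log2$ only if*
$$\mathcal F\ \ge\ 2\pi\sqrt{e^{\Delta}(e^{\Delta}-2)}.\tag{4}$$

(c) *As $\mathcal F\to\infty$, there are irreducible finite jump processes with affinity $\mathcal F$, and components, such that $e^\Delta\ge(1-o(1))\mathcal F/4\pi^2$ uniformly in $L$.*

The entropy production $\sigma$ of a chain is the Kullback–Leibler divergence of the law of $(S_0,S_1)$ from that of $(S_1,S_0)$.

**Theorem 4 (Exact law for linear GCA).** *Let $L\ge2$. Consider Gaussian VAR(1) processes of any dimension, with nonsingular innovations and entropy production at most $\sigma$. Over these processes and their linear components,*
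$$\sup e^{\Delta}=2+\sigma+\sqrt{\sigma^2+2\sigma}.$$
*Equivalently, the infimum of the entropy production needed for a gain $\Delta>\log2$ is $(e^\Delta-2)^2/\big(2(e^\Delta-1)\big)$.*

### 3.4 The Time-Reversal Objective under Detailed Balance

**Theorem 5 (Exact solution of population KGCA).** *Let $S$ be reversible and observed through an injective map. Suppose the spectrum of $P$ on centered functions has minimum $a$ and maximum $b$, with $-1<a<b<1$. Put*
$$c=\frac{a+b}2,\qquad d=\frac{b-a}2,\qquad G=1+\frac{d^2}{1-c^2},\qquad p=\frac12+\frac{cd}{2(1-c^2)}.$$
*For linear predictors, $L=\infty$ and all centered components,*
$$\sup\Delta=\log G,\qquad \sup Q=2\log G.$$
*Up to separate rescaling, the maximizers of $Q$ are exactly the pairs*
$$f=g_a-g_b,\qquad g=g_a+g_b,$$
*where $Pg_a=ag_a$, $Pg_b=bg_b$, $(1-a^2)\|g_a\|^2=p$ and $(1-b^2)\|g_b\|^2=1-p$.*

The objective therefore selects the sum and the difference of the two extreme spectral modes.

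### 3.5 Finite-Sample Control without Mixing

Let $|g|\le1$, and let $m_t$ be a forecast of $z_{t+1}$ given by a fixed measurable function of $(x_s)_{s\le t}$. Define
$$\widehat R=\frac1N\sum_{t=1}^N(z_{t+1}-z_{t-1})^2,\qquad\widehat V=\frac1N\sum_{t=1}^N(z_{t+1}-m_t)^2.$$

**Theorem 6 (Finite-sample ceiling).** *Let $K<\infty$, $\eta>0$ and $0<\delta<1$. With probability at least $1-\delta$,*
$$\widehat R\le(1+\eta)(1+K)\widehat V+20(1+\eta^{-1})(1+K)^2\,\frac{\log(1/\delta)}N.\tag{5}$$
*Suppose a fixed class of pairs $(g,m)$ has a sup-norm $\varepsilon$-net of size $e^H$. Then, with probability at least $1-\delta$, all its members satisfy*
$$\widehat R^{1/2}\le\sqrt{(1+\eta)(1+K)}\,\big(\widehat V^{1/2}+2\varepsilon\big)+2\varepsilon+(1+K)\sqrt{20(1+\eta^{-1})\frac{H+\log(1/\delta)}N}.$$

For $L\ge2$ and ridge penalty $\lambda$, the fitted reduced loss of KGCA is at most $\widehat R+\lambda/N$. Its fitted full loss is at least the corresponding $\widehat V$. The theorem thus controls the in-sample gain returned by any optimizer that stays in the class.

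Taking $K=1$ gives a level-$\delta$ test of the hypothesis that a reversible Markov process underlies the data. Solving for $K$ gives a lower confidence bound on it. For reversibility tests based on current fluctuations, see Bebon and Godec [2026].

## 4 Examples

All examples are analytical.

**Independent-source controls.** Stationary regular diffusions on an interval are reversible, and so are products of reversible processes. Hence any nonlinear noisy mixture of any number of independent scalar diffusions has full-history gain at most $\log(4/3)\approx0.288$. With three lags, the bound is $\log(11/8)\approx0.318$. Within this source class, a larger gain proves that the sources interact.

**A spurious global optimum.** Let $s^{(1)},s^{(2)}$ be independent unit-variance Gaussian AR(1) sources with coefficients $-\rho$ and $\rho$, observed through any injective map. The Hermite basis diagonalizes $P$, with extreme centered eigenvalues $\pm\rho$, both simple. By Theorem 5, the KGCA optimum is the pair $s^{(1)}\pm s^{(2)}$, with gain $\log(1+\rho^2)$ in each direction.

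The pair $y=s^{(1)}$, $z=s^{(1)}+s^{(2)}$ has the same forward gain, and zero gain from $z$ to $y$. So the directionality gap can also approach $\log2$ with no latent interaction.

**The benchmarks of Francis [2026].** The gains reported in Tables 1–3 of that paper are at most $0.413$. Their size alone does not exclude independent AR(1) sources, although this does not show them to be spurious. The realizable example has population gain $\log5$ at every lag order. A finite chain needs affinity at least $2\log4\approx2.8$ to match it in discrete time, and at least $2\pi\sqrt{15}\approx24.3$ in continuous time.

## 5 Conclusion

Under reversible Markov dynamics, mixing, noise and component selection can together produce only a bounded amount of Granger causality. Any excess gives a lower bound on the irreversibility of the hidden system. The tradeoff is exact in discrete time and for linear Gaussian models. In continuous time we determine the equilibrium constant and the growth rate. The leading constant at large affinity remains open within a factor $2\pi$.

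# Appendix

## A Proofs and Derivations

### A.1 Notation and observation noise

Write
$$R(f,g)=\mathbb E(g(S_0)-f(S_1))^2,\qquad V(f,g)=\mathbb E(g(S_1)-f(S_0))^2,$$
so that (2) reads $R\le KV$.

A function of $(S_t,x_t)$ is its conditional mean given $S_t$ plus a noise term. These noise terms are uncorrelated across time and orthogonal to all functions of $S$. They add the same amount to $R$ and to $V$. Since $K\ge1$, the Markov chain $(S_t,x_t)$ has the same reversal ratio as $S$. In Theorems 1(a) and 6 we may therefore treat components as functions of the state.

In Theorem 3, noise of variance $\nu$ adds $\nu$ to $\Psi_*$ and adds $2\nu$ to $\mathbb E(z_j-z_0)^2$ for every $j\ge1$.

### A.2 The reversal ratio

*Proof of Theorem 1.* (a) The innovation $z_1-Pg(S_0)$ is orthogonal to the past, and its variance is $\Psi_*=V(Pg,g)$. Hence
$$\mathbb E(z_1-z_{-1})^2=\Psi_*+R(Pg,g)\le(1+K)\Psi_*.\tag{6}$$
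The left side bounds $\Psi_r$ when $L\ge2$. Now apply (1).

(b) Expanding the squares gives
$$KV-R=(K-1)(\|f\|^2+\|g\|^2)-2\langle f,(KP-P^*)g\rangle.$$
Thus (2) is equivalent to $\|KP-P^*\|\le K-1$. This inequality is preserved when $P$ is tensored with a self-adjoint contraction, which proves the first claim.

Let $\xi,\zeta$ be the added $\pm1$ chains, with lag-one correlations $\rho$ and $-\rho$. Fix $g$, write $g_t=g(S_t)$, and put $\Psi=V(Pg,g)$ and $R_0=R(Pg,g)$. Take
$$z_t=g_t+M(\xi_t+\zeta_t),\qquad y_t=Pg(S_t)+M\rho(\xi_t-\zeta_t).$$
As $\rho\to1$, we have $\Psi_f\to\Psi$, and $\Psi_r$ tends to
$$\min_{h_1,h_2}\Big\{\operatorname{Var}(g_1-h_1g_0-h_2g_{-1})+M^2\big[(1-h_1-h_2)^2+(1+h_1-h_2)^2\big]\Big\}.$$
As $M\to\infty$, the minimizer tends to $(0,1)$ and the minimum tends to $\Psi+R_0$.

If $\Psi>0$, then $e^\Delta$ approaches $1+R_0/\Psi$. For every $f$ we have $V(f,g)=\Psi+\|f-Pg\|^2$, so Cauchy–Schwarz gives
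$$R(f,g)\le\big(\sqrt{R_0}+\|f-Pg\|\big)^2\le(1+R_0/\Psi)\,V(f,g).\tag{7}$$
If $\Psi=0$, then either $R_0>0$ and the gain is unbounded, or $R_0=0$ and $R(f,g)\le V(f,g)$. Taking the supremum over $g$ proves the claim. □

### A.3 Cycle affinity in discrete time

**Proposition 7 (Cycle inequality).** *Let $K=e^m$ with $m>0$. Let $n\ge2$, and let $\phi_1,\dots,\phi_n>0$ have sum at most $2m$. Put*
$$c_i=\frac{K-e^{\phi_i}}{e^{\phi_i}-1},\qquad c_i'=\frac{Ke^{\phi_i}-1}{e^{\phi_i}-1}.$$
*If $\sum_i\delta_i=\sum_i\delta_i'$, then $\sum_i(c_i\delta_i^2+c_i'\delta_i'^2)\ge0$.*

*Proof.* Every $c_i'$ is positive. If all $\phi_i\le m$, then every $c_i$ is nonnegative and we are done. Otherwise, relabel so that $\phi_1=m+d$ with $0<d<m$. The other $\phi_i$ sum to at most $m-d$, so $c_1<0$ and all other coefficients are positive.

Direct calculation gives
$$\frac1{c_i}+\frac1{c_i'}=\frac{K-1}K\,\psi(\phi_i),\qquad\psi(\phi)=\frac{\sinh\phi}{\cosh m-\cosh\phi}.$$
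On $(0,m)$, the ratio $\psi(\phi)/\phi$ is positive and increasing. Hence $\sum_{i\ge2}\psi(\phi_i)\le\psi(m-d)$. Moreover,
$$\psi(m+d)+\psi(m-d)=\frac{\sinh(2m)\,(\cosh d-1)}{(\cosh m-\cosh(m+d))(\cosh m-\cosh(m-d))}<0.$$
It follows that
$$\sum_{i\ge2}\frac1{c_i}+\sum_i\frac1{c_i'}<\frac1{|c_1|}.$$
Since $\delta_1=\sum_i\delta_i'-\sum_{i\ge2}\delta_i$, Cauchy–Schwarz gives $|c_1|\delta_1^2\le\sum_{i\ge2}c_i\delta_i^2+\sum_ic_i'\delta_i'^2$. □

*Proof of Theorem 2.* **Upper bound.** Let $T(s,s')=\pi(s)P(s,s')$. For each edge $e=(s,s')$ with $T(s,s')>T(s',s)$, define
$$J_e=T(s,s')-T(s',s),\qquad\phi_e=\log\frac{T(s,s')}{T(s',s)}>0.$$
By stationarity, the flow $J$ has equal inflow and outflow at each state. Removing directed cycles one at a time writes it as $J=\sum_Cw_C\mathbf 1_C$, with $w_C>0$ and each $C$ a simple cycle. The factors of $\pi$ cancel around a cycle, so $\sum_{e\in C}\phi_e\le\mathcal F$. In particular, each $\phi_e$ is finite. If $\mathcal F=0$, then $J=0$ and $K=1$.

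Suppose $\mathcal F>0$. Fix $f,g$, and put $\delta_e=g(s)-f(s')$ and $\delta_e'=g(s')-f(s)$. Consider
$$e^{\mathcal F/2}V-R=\sum_{s,s'}T(s,s')\big[e^{\mathcal F/2}(g(s')-f(s))^2-(g(s)-f(s'))^2\big].$$
Loops and pairs of states with zero net flow contribute nonnegative amounts. For an edge with $J_e>0$ we have $T(s',s)=J_e/(e^{\phi_e}-1)$. Its two orientations therefore contribute $J_e(c_e\delta_e^2+c_e'\delta_e'^2)$, with the coefficients of Proposition 7 for $m=\mathcal F/2$. Thus
$$e^{\mathcal F/2}V-R\ge\sum_Cw_C\sum_{e\in C}(c_e\delta_e^2+c_e'\delta_e'^2).$$
On a cycle, both $\sum\delta_e$ and $\sum\delta_e'$ equal the sum of $g-f$ over its states. Proposition 7 now gives $K\le e^{\mathcal F/2}$. Theorem 1(a), applied in both time directions, bounds $\Delta$ and $Q$.

**Sharpness.** Let $-1<\beta\le\alpha<1$. On $\mathbb Z/4$, step forward with probability $(1+\alpha)/2$ from even states and $(1-\beta)/2$ from odd states. Otherwise step backward. The stationary law is uniform, and the largest affinity satisfies
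$$e^{\mathcal F/2}=\frac{(1+\alpha)(1-\beta)}{(1-\alpha)(1+\beta)}.$$
Take $f=(1,0,-1,0)$ and $g=(0,1,0,-1)$. Then $Pg=\alpha f$ and $Pf=\beta g$, so $\Psi_f=(1-\alpha^2)/2$.

If $z_0\ne0$, then $z_1=z_{-1}=0$. If $z_0=0$, then $z_{-1}$ determines $S_{-1}$, and $z_0$ adds no information. In both cases $\mathbb E[z_1\mid z_0,z_{-1},\dots]=\alpha\beta z_{-1}$. For either predictor class and every $L\ge2$, this gives
$$e^\Delta=\frac{1-\alpha^2\beta^2}{1-\alpha^2}=1+\alpha^2\,\frac{1-\beta^2}{1-\alpha^2}.\tag{8}$$
Let $\alpha\to1$ with $\mathcal F$ fixed. Then $\beta\to1$, and (8) tends to $1+e^{\mathcal F/2}$. Finally, $P^*f=\alpha g$ and $P^*g=\beta f$, so the same calculation applies to $\Delta(\tilde z\to\tilde y)$. □

### A.4 Reversible dynamics

*Proof of Theorem 5.* **Upper bound.** Let $\mu$ be the spectral measure of $g$ for $P$. It is supported on $[a,b]$, and
$$\mathbb Ez_0z_j=\int\lambda^{|j|}\,d\mu,\qquad\Psi_*=\int(1-\lambda^2)\,d\mu.$$
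Use the prediction-error filter
$$q(w)=\sum_{j\ge0}q_jw^j=\frac{(1-aw)(1-bw)}{1-cw}=1-cw-\frac{d^2w^2}{1-cw}.$$
Since $q_0=1$, we have $\Psi_r\le\int E\,d\mu$, where $E(\lambda)=r_0+2\sum_{k\ge1}r_k\lambda^k$ and $r_k=\sum_jq_jq_{j+k}$. Summing geometric series gives
$$r_0=1+c^2-d^2+d^2G,\qquad r_1=-c+d^2Gc,\qquad r_k=-d^2c^{k-2}+d^2Gc^k\quad(k\ge2).$$
Therefore
$$E(\lambda)=1+c^2-d^2-2c\lambda+d^2\,\frac{G(1+c\lambda)-2\lambda^2}{1-c\lambda}.$$
Using $G(1-c^2)=1-c^2+d^2$ and comparing coefficients, we obtain
$$G(1-\lambda^2)-E(\lambda)=\frac{(\lambda-a)(b-\lambda)\,\big(2-G(1+c\lambda)\big)}{1-c\lambda}.\tag{9}$$
Since $d<1-|c|$, we have $G<2/(1+|c|)$. So (9) vanishes at $a$ and $b$ and is positive between them. Hence $\Psi_r\le G\Psi_*$, and equality requires $\mu$ to be supported on $\{a,b\}$.

**Attainment.** Take such a $\mu$, normalized so that $\Psi_*=1$, and let $\theta=(1-a^2)\mu\{a\}$. On the unit circle, $z$ has spectral density
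$$\theta|1-aw|^{-2}+(1-\theta)|1-bw|^{-2}.$$
By the Kolmogorov–Szegő formula, $\log\Psi_r$ is the average of the logarithm of this density. This average is strictly concave in $\theta$.

We have $0<p<1$, because $|c|d<1-c^2$. We also have
$$p|1-bw|^2+(1-p)|1-aw|^2=G|1-cw|^2.$$
So the density at $\theta=p$ is $G/|q|^2$, which gives $\Psi_r=G$. By strict concavity, no other $\theta$ attains this maximum.

For the stated pair, $y$ and $z$ both have this density. Their present values linearly determine $g_a(S_0)$ and $g_b(S_0)$, so both full predictors attain (1). By reversibility, $Q=\Delta(y\to z)+\Delta(z\to y)=2\log G$.

If $a$ or $b$ is not an eigenvalue, choose $g_a,g_b$ with the same norms in the spectral subspaces of $[a,a+\epsilon]$ and $[b-\epsilon,b]$. As $\epsilon\to0$, the densities converge uniformly and the errors of the forecasts $ag_a\pm bg_b$ tend to $1$. The suprema are therefore unchanged.

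**Uniqueness.** At a maximizer of $Q$, both $f$ and $g$ have the extremal spectral measure up to scale, and $\Psi_f=\Psi_*$. Let $\mathcal M$ be the closed linear span of all $y_t$ and $z_t$. It contains $Pg(S_t)$, and hence $g_a(S_t)$ and $g_b(S_t)$.

Write $f=\alpha g_a+\beta g_b+f'$ with $f'\perp g_a,g_b$. The three processes $g_a(S_t)$, $g_b(S_t)$ and $f'(S_t)$ lie in $\mathcal M$ and are mutually orthogonal at all lags. If $f'\ne0$, each has a positive spectral density, so their spectral density matrix has rank three. This is impossible for linear filters of a bivariate process. Hence $f'=0$.

The extremal weights force $|\alpha|=|\beta|$. The choice $\alpha=\beta$ gives zero gain, so $\alpha=-\beta$. □

### A.5 Continuous time

*Proof of Theorem 3(a).* The operator $P=e^{-A}$ has spectrum in $[0,1]$. Put $\gamma_j=\frac12\mathbb E(z_j-z_0)^2$. There is a finite measure $\mu$ on $[0,1]$ such that
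$$\gamma_j=\int(1-\lambda^j)\,d\mu\quad(j\ge1),\qquad\Psi_*=\int(1-\lambda^2)\,d\mu.$$
Observation noise contributes an atom at $0$.

Let $w_k=2^{-k}$ for $1\le k<L$. If $L$ is finite, let $w_L=2^{1-L}$ and let $w_k=0$ for $k>L$. These weights sum to $1$ and are nonincreasing. Hence
$$\mathbb E\Big(z_0-\sum_kw_kz_{-k}\Big)^2=\sum_{j\ge1}\ell_j\gamma_j,\qquad\ell_j=2w_j-2\sum_kw_kw_{k+j}\ge0.\tag{10}$$
This identity holds for every process with stationary increments. Evaluating it on white noise and on a random walk gives
$$\sum_j\ell_j=1+\sum_kw_k^2=\tfrac43(1+2\cdot4^{-L})=:C_L,\qquad\tfrac12\sum_jj\ell_j=\sum_{0\le k<L}4^{-k}\le C_L.$$
For $\lambda\in[0,1]$ we have
$$1-\lambda^j\le(1-\lambda)(1+(j-1)\lambda)=(1-\lambda)^2+j\lambda(1-\lambda).$$
So (10) is at most $C_L\int[(1-\lambda)^2+2\lambda(1-\lambda)]\,d\mu=C_L\Psi_*$.

For sharpness, take two independent Ornstein–Uhlenbeck sources with lag-one correlations $0<a<b<1$, and combine them as in the attainment step of Appendix A.4. That calculation gives gain $\log G$. The pair is Gaussian, so nonlinear predictors do no better. Finally, $G\to4/3$ as $a\to0$ and $b\to1$. □

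*Proof of Theorem 3(b).* First take $z_t=g(S_t)$ with $g$ in the domain of $A$. Put $u_s=e^{-sA}g$ and $\mathcal E(s)=\langle Au_s,u_s\rangle$, and define $\alpha,\beta\ge0$ by
$$\alpha^2=\|u_0\|^2-\|u_{1/2}\|^2=2\int_0^{1/2}\mathcal E(s)\,ds,\qquad\beta^2=\|u_{1/2}\|^2-\|u_1\|^2=2\int_{1/2}^1\mathcal E(s)\,ds.$$
Then $\Psi_*=\alpha^2+\beta^2$. By (3),
$$\frac d{ds}\langle u_s,u_{1-s}\rangle=\langle u_s,Au_{1-s}\rangle-\langle Au_s,u_{1-s}\rangle\le2\kappa\sqrt{\mathcal E(s)\mathcal E(1-s)}.$$
Integrating over $[0,\frac12]$ and applying Cauchy–Schwarz gives
$$\|u_{1/2}\|^2-\langle u_0,u_1\rangle\le\kappa\alpha\beta.\tag{11}$$
Consequently,
$$\mathbb E(z_1-z_0)^2=2\big(\|u_0\|^2-\langle u_0,u_1\rangle\big)\le2\alpha^2+2\kappa\alpha\beta\le\big(1+\sqrt{1+\kappa^2}\big)\Psi_*.\tag{12}$$
The last constant is the largest eigenvalue of the quadratic form $2\alpha^2+2\kappa\alpha\beta$.

By density, (12) holds for all $g\in L^2(\pi)$. It also holds with observation noise, because the constant is at least $2$. Now use (1). Substituting $\kappa\le\mathcal F/2\pi$ gives (4). □

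**Remark.** Combining (6), (7), (12) and the triangle inequality gives $K\le4(1+\sqrt{1+\kappa^2})$. Theorem 6 therefore also yields a lower confidence bound on the affinity of a jump process.

*Proof of Theorem 3(c).* We build a delay line. It draws a sign, hides it for one unit of time, and then emits it.

**Construction.** Let $n=\lceil\mathcal F^2\rceil$. Let $U$ be a continuous-time nearest-neighbor walk on $n^{-1}\mathbb Z$, with rates $k_\pm$ determined by
$$k_+-k_-=n,\qquad k_+/k_-=e^{\mathcal F/2n}.$$
It has unit drift and variance rate $v=n^{-1}\coth(\mathcal F/4n)\sim4/\mathcal F$. Take $U_0$ uniform on the lattice points of $[0,2)$ and independent of the increments, so that $U$ is stationary modulo $2$.

Give each excursion from $2\mathbb Z$ an independent fair sign $\xi$. The pair $(U\bmod2,\xi)$, with the two states over $0$ identified, is an irreducible jump process on two rings that share one state. Each ring has affinity $\mathcal F$, and there are no other simple cycles of length at least three apart from their reversals.

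Let $h(u)=\max(0,-\sin\pi u)$, which vanishes on $[0,1]$. Set
$$z_t=\xi_th(U_t),\qquad y_t=\xi_th(U_t+1).$$
Both vanish at the shared state, where we let $\xi$ keep its previous value.

**Full error.** Put $W_s=U_s-U_0-s$ and $W^*=\sup_{0\le s\le1}|W_s|$. These are independent of $U_0$. Write
$$z_1-y_0=\xi_1\big[h(U_0+1+W_1)-h(U_0+1)\big]+(\xi_1-\xi_0)\,h(U_0+1).$$
By Cauchy–Schwarz and averaging over $U_0$, the first term has second moment at most
$$\mathbb EW_1^2\cdot\tfrac12\int_0^2h'(u)^2\,du=\pi^2v/4.$$
The second term is nonzero only if $U_0\in(0,1)$ and the walk visits $2\mathbb Z$ during $[0,1]$. This forces $0<\min(U_0,1-U_0)\le W^*$. Given $W$, that event has probability at most $W^*$, and on it $h(U_0+1)\le\pi W^*$. So the second term has second moment at most $4\pi^2\mathbb E(W^*)^3$.

This is $O(v^{3/2})$, by Doob's inequality and $\mathbb EW_1^4=3v^2+v/n^2$. Hence $\Psi_f\le(1+o(1))\pi^2/\mathcal F$.

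**Reduced error.** Fix $0<\epsilon<\frac12$. Let $B$ be the event that $U_0\in[1+\epsilon,2-\epsilon]$ and $\sup_{-2\le s\le0}|W_s|<\epsilon$. On $B$ we have $U_{-2}<0<U_{-1}<1$. Thus $z_{-1}=0$, and the current excursion began after time $-2$.

Given the path $U$ and all of $z_{-1},z_{-2},\dots$, the sign $\xi_0$ is therefore fair on $B$. So, for every predictor,
$$\Psi_r\ge\mathbb E[h(U_0)^2\mathbf 1_B]\ \longrightarrow\ \tfrac12\int_{1+\epsilon}^{2-\epsilon}\sin^2(\pi u)\,du.$$
Letting $\epsilon\to0$ gives $\Psi_r\ge\frac14-o(1)$. Dividing the two estimates proves the claim. □

### A.6 Gaussian entropy production

*Proof of Theorem 4.* Center the process. Let $M$ be the covariance matrix of $(S_0,S_1)$, let $\Pi$ exchange the two blocks, and put $Z=M^{-1}\Pi M\Pi$. The largest value of $R/V$ over linear $f,g$ is the largest eigenvalue $k$ of $Z$.

The eigenvalues $k_i$ of $Z$ are positive. Since $Z^{-1}=\Pi Z\Pi$, they are closed under inversion, counting multiplicity. The Gaussian divergence formula shows that the entropy production equals
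$$\tfrac14\sum_i(k_i+k_i^{-1}-2)\ \ge\ \frac{(k-1)^2}{2k}.\tag{13}$$
Hence $k\le1+\sigma+\sqrt{\sigma^2+2\sigma}$. If $g$ is linear, then so is $Pg$. The argument for (6) therefore gives $e^\Delta\le1+k$.

For sharpness, take
$$z_t=\alpha y_{t-1}+\sqrt{1-\alpha^2}\,\epsilon_t,\qquad y_t=\beta z_{t-1}+\sqrt{1-\beta^2}\,\epsilon_t',$$
with independent standard Gaussian noises. The pairs $(y_0,z_1)$ and $(z_0,y_1)$ are independent, with correlations $\alpha$ and $\beta$. Time reversal exchanges these correlations. The eigenvalues of $Z$ are thus $\frac{1-\beta}{1-\alpha}$, $\frac{1+\beta}{1+\alpha}$ and their inverses.

The gain is again given by (8). Let $\alpha\to1$ with $\frac{1-\beta}{1-\alpha}=k\ge1$ fixed. Then $e^\Delta\to1+k$, and the entropy production tends to $(k-1)^2/2k$. For $\sigma>0$, let $k$ increase to $1+\sigma+\sqrt{\sigma^2+2\sigma}$. For $\sigma=0$, take $\alpha=\beta$. □

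### A.7 Finite-sample control

*Proof of Theorem 6.* Absorb the observations into the state, as in Appendix A.1. Clipping $m_t$ to $[-1,1]$ can only reduce $\widehat V$, so assume $|m_t|\le1$. Put $f=Pg$, so that $|f|\le1$.

Let $B$ be the event that (5) fails, and suppose $\mathbb P(B)=e^{-D}>0$. Write $\|\cdot\|$ for the $L^2$ norm under $\mathbb P$, and $\|\cdot\|_B$ for the norm under $\mathbb P(\cdot\mid B)$. We show that (6) holds approximately under the conditioned law.

**Step 1: the conditioned law changes slowly.** For a set $I$ of times, define
$$r_I=\big(\mathbb P(B\mid S_s,\ s\in I)/\mathbb P(B)\big)^{1/2}.$$
Put $a_t=\|r_{\le t+1}-r_{\le t}\|$ and $b_t=\|r_{\ge t}-r_{\ge t+1}\|$. Squared Hellinger distance is at most relative entropy, so
$$a_t^2\le\mathbb E[r_{\le t+1}^2\log r_{\le t+1}^2]-\mathbb E[r_{\le t}^2\log r_{\le t}^2].$$
Each entropy lies in $[0,D]$. Hence $\sum_ta_t^2\le D$, and likewise $\sum_tb_t^2\le D$.

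Write $r_{\{t\}}=u_t(S_t)$. By the Markov property, conditioning $r_{\le t+1}^2$ and $r_{\le t}^2$ on $(S_t,S_{t+1})$ gives $r_{\{t,t+1\}}^2$ and $u_t(S_t)^2$. Hellinger distance decreases under marginalization. Applying this in both time directions gives
$$\|r_{\{t,t+1\}}-u_t(S_t)\|\le a_t,\qquad\|r_{\{t,t+1\}}-u_{t+1}(S_{t+1})\|\le b_t.\tag{14}$$

**Step 2: a weighted reversal inequality.** Put $\epsilon_t=a_{t-1}+b_{t-1}$ and
$$v_t=\|u_t(S_t)(z_{t+1}-f(S_t))\|=\|r_{\le t}\,(z_{t+1}-f(S_t))\|.$$
The two expressions agree by the Markov property. By (2), stationarity and (14),
$$\|u_t(S_t)-u_{t-1}(S_{t+1})\|\le\sqrt K\,\|u_t(S_t)-u_{t-1}(S_{t-1})\|\le\sqrt K\epsilon_t.$$
Now use (14), apply (2) to the functions $u_{t-1}g$ and $u_tf$, and use the last display:
$$\begin{aligned}\|z_{t-1}-f(S_t)\|_B&\le\|(u_{t-1}g)(S_{t-1})-(u_tf)(S_t)\|+\epsilon_t\\&\le\sqrt K\,\|(u_{t-1}g)(S_{t+1})-(u_tf)(S_t)\|+\epsilon_t\\&\le\sqrt K\,v_t+(1+K)\epsilon_t.\end{aligned}\tag{15}$$

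**Step 3: comparing the two forecasts.** Let $w\in[-1,1]$ be determined by the states up to time $t$. Then $\|z_{t+1}-w\|_B=\|r_{\le t+1}(z_{t+1}-w)\|$. Replacing $r_{\le t+1}$ by $r_{\le t}$ changes this by at most $2a_t$. Orthogonality of the innovation then gives
$$\Big|\,\|z_{t+1}-w\|_B-\big(v_t^2+\|f(S_t)-w\|_B^2\big)^{1/2}\Big|\le2a_t.$$
Taking $w=m_t$ shows that $v_t\le\|z_{t+1}-m_t\|_B+2a_t$. Taking $w=z_{t-1}$ and using (15) then shows that
$$\|z_{t+1}-z_{t-1}\|_B\le\sqrt{1+K}\,\|z_{t+1}-m_t\|_B+(1+K)\epsilon_t+2\big(1+\sqrt{1+K}\big)a_t.$$
Apply Minkowski's inequality over $t=1,\dots,N$. Since $K\ge1$,
$$\mathbb E[\widehat R\mid B]^{1/2}\le\big((1+K)\,\mathbb E[\widehat V\mid B]\big)^{1/2}+(3+\sqrt2)(1+K)\sqrt{D/N}.$$
Square this, using $(s+s')^2\le(1+\eta)s^2+(1+\eta^{-1})s'^2$ and $(3+\sqrt2)^2<20$:
$$\mathbb E\big[\widehat R-(1+\eta)(1+K)\widehat V\ \big|\ B\big]\le20(1+\eta^{-1})(1+K)^2D/N.$$
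By the definition of $B$, the left side exceeds the same expression with $\log(1/\delta)$ in place of $D$. Hence $\mathbb P(B)<\delta$.

For the uniform statement, take a union bound over the net and then square roots. Passing to a nearest net point changes each of $\widehat R^{1/2}$ and $\widehat V^{1/2}$ by at most $2\varepsilon$. □

## B Discussion

**What a large gain certifies.** A gain above the ceiling excludes every reversible Markov explanation with instantaneous observations. It does not identify a causal edge, because independent sources that are themselves irreversible can also exceed the ceiling.

**Scope of the observation model.** Colored sensor noise is covered when it is an independent reversible Markov process, since it can be added to the state. Delays, temporal filters and velocities must also be included in the state. They generally make it irreversible in the sense used here, so the thermodynamic reading applies to state variables that are even under time reversal.

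**Why affinity is used for nonlinear components.** Theorem 4 has no analogue for general chains. Add to the four-state example an isolated state of mass $1-\epsilon$, on which $y=z=0$. Both prediction errors and the entropy production are multiplied by $\epsilon$, so the gain is unchanged. Nonlinear components can concentrate on rare states in this way. The reversal ratio and the affinity do not shrink when they do.
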